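# BIAS AND VARIANCE OF THE RANK WEIGHTED KERNEL DENSITY ESTIMATOR BY SUMMATION BY PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The rank weighted kernel density estimator of Kaukis (2016) gives the $i^{th}$ order statistic the bandwidth $\sqrt{i}\,h$. The main result about it is a pair of pointwise expansions, for the bias and the variance, when the density is twice continuously differentiable, $nh\to\infty$, and $nh^2\to0$. Both are derived here by summation by parts in the rank, with no joint densities or covariance expansions and no smoothness of the kernel $K$. The variance requires a square integrable kernel, as in the original, and is obtained with a smaller remainder. One hypothesis is added, $|u|^3K(u)\to0$, because both expansions are false as originally stated. It is automatic for kernels with compact support or monotone tails. For symmetric kernels it is, up to a null set, necessary for the bias expansion to hold in general.

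# CHAPTER I

# LITERATURE REVIEW

## 1.1 Kernel Density Estimation: Variable Bandwidths

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and distribution function $F$. For any function $K$, write $K_r(v)=r^{-1}K(v/r)$, $R(K)=\int K^2$, and $\sigma_K^2=\int u^2K(u)\,du$.

If the observation $X_i$ is smoothed with bandwidth $b\,a(X_i)$ for a fixed smooth function $a$, then under regularity conditions the leading bias is $\frac12\sigma_K^2b^2(fa^2)''$; see Hall (1990) and Jones, McKay, and Hu (1994). Terrell and Scott (1992) found that distant observations can spoil expansions of this type. Hall, Hu, and Marron (1995) dealt with this by discarding distant observations, and McKay (1993) by smoothly clipping the bandwidth function. Both devices are borrowed below, though only inside the proof. When $a$ is estimated from the sample, more work is needed. Giné and Sang (2010), for example, use derivatives of the kernel and $U$-process inequalities.

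## 1.2 Kernel Density Estimation: Rank Weights

In terms of the order statistics $X_{(1)}<\dots<X_{(n)}$, the estimator of Kaukis (2016) is

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_{\sqrt i\,h}\big(x-X_{(i)}\big). \tag{I.1}$$

Theorems 2.1.1 and 2.1.2 of that work assert that, as $nh\to\infty$ and $nh^2\to0$,

$$Bias(\hat f_h(x))=\frac{\sigma_K^2h^2}{2}\Big[f''(x)+(n-1)\big(f''(x)F(x)+3f(x)f'(x)\big)\Big]+o(nh^2), \tag{I.2}$$

$$Var(\hat f_h(x))=\frac{R(K)}{n^2h}\,\frac{f(x)}{F(x)}\,\mathrm E\sqrt{B_{n,F(x)}}+o(\sqrt n\,h), \tag{I.3}$$

where $B_{m,u}$ is Binomial$(m,u)$. The first formula agrees with Section 1.1 for $a=\sqrt F$ and $b=\sqrt n\,h$.

The dissertation appears to contain the only earlier derivation of these formulas. It obtains (I.2) from a Taylor expansion of each order statistic density $f_{(i)}$. For (I.3) it expands all the covariances, using the joint density of two order statistics, a bivariate Taylor expansion, probability weighted moments, and a summation theorem of Park et al. (2013). Both derivations treat the Taylor remainders as uniform in $i$ and $n$. However, a central $f_{(i)}$ varies on the scale $n^{-1/2}$, and it is expanded over a distance of order $\sqrt n\,h$. The ratio of the second length to the first is $nh\to\infty$, so this step is not justified.

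## 1.3 Summation by Parts and Martingales

The proofs below rest on the fact that neighboring ranks have almost equal bandwidths. Summation by parts therefore turns a sum over the ranks into easy terms plus *a small multiple of a sum of the same kind*.

For the mean, this recursion generates the first terms of Lagrange's series. The connection between that series and binomial sums of Abel's type is classical; see Gessel (2016). For the variance, the recursion gives an inequality that can be solved at once. The leading term comes from a martingale, as in the intensity estimates of Ramlau-Hansen (1983). Its variance is computed with a hazard rate isometry studied by Efron and Johnstone (1990), whose short proof is included.

Three standard facts are used without proof. Put $\pi_{m,k}(u)=P(B_{m,u}=k)$.

- The density of $X_{(i)}$ is $f_{(i)}(y)=nf(y)\pi_{n-1,i-1}(F(y))$.
- Given $X_{(i+1)},\dots,X_{(n)}$, the variable $X_{(i)}$ has distribution function $(F(y)/F(X_{(i+1)}))^i$ for $y\le X_{(i+1)}$, where $X_{(n+1)}=\infty$ (David and Nagaraja 2003).
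- For $a\ge0$, each of $P(B_{m,u}\ge mu+a)$ and $P(B_{m,u}\le mu-a)$ is at most $e^{-2a^2/m}$ (Hoeffding 1963).

# CHAPTER II

# RANK WEIGHTED KERNEL DENSITY ESTIMATION

Throughout, $x$ is fixed, $f$ is twice continuously differentiable, and $b=\sqrt n\,h$ is the largest bandwidth. The conditions $nh^2\to0$ and $nh\to\infty$ then read

$$b\to0,\qquad n^{-1}=o(b^2).$$

The kernel satisfies:

1. $K\ge0$
2. $\int K(u)\,du=1$
3. $\int uK(u)\,du=0$
4. $\sigma_K^2<\infty$
5. $|u|^3K(u)\to0$ as $|u|\to\infty$.

Assumptions 1–4 are those of Kaukis (2016), whose moment conditions on $f$ will not be needed. Assumption 5 follows from assumption 4 if the tails of $K$ are eventually monotone, since then $\frac7{24}|u|^3K(u)\le\int_{|z|\ge|u|/2}z^2K(z)\,dz$ for large $|u|$. Section 2.2 shows that it cannot be omitted.

## 2.1 Statistical Properties

The mean of (I.1) involves binomial sums whose success probability drifts with the index. Let $p\in[0,1]$. Let $g$ and $d$ be functions on $[0,1]$, with $d\in C^1$, $0\le p+d\le1$, and $|d'|\le\frac12$. For an integer $0\le m\le n$ and a real $0\le\alpha\le n-m$, define

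$$T_{m,\alpha}(g,d)=\sum_{k=0}^mg(q_k)\,\pi_{m,k}\big(p+d(q_k)\big),\qquad q_k=\frac{k+\alpha}{n}.$$

Write $\|g\|_{C^j}=\max_{l\le j}\sup|g^{(l)}|$.

**Lemma 2.1.1.** *(a) $|T_{m,\alpha}(g,d)|\le2\sup|g|$.*

*(b) Let $j\in\{1,2,3\}$, $g,d\in C^j$, $n\ge4$, and $m\ge n-4+j$. With $\varepsilon=\|d\|_{C^j}+n^{-1/2}$ and an absolute implied constant,*

$$T_{m,\alpha}(g,d)=\sum_{l=0}^{j-1}\frac{(gd^l)^{(l)}(p)}{l!}+O\big(\|g\|_{C^j}(\varepsilon^j+n^{-1})\big).$$

*Proof.* Let $m\ge1$ and $g\in C^1$. Integrate $\pi_{m,k}'=m(\pi_{m-1,k-1}-\pi_{m-1,k})$ from $p$ to $p+d(q_k)$ and sum by parts:

$$T_{m,\alpha}(g,d)=\mathrm E\,g\Big(\frac{B_{m,p}+\alpha}{n}\Big)+m\sum_{k=0}^{m-1}\left[g(q)\int_p^{p+d(q)}\pi_{m-1,k}(u)\,du\right]_{q=q_k}^{q=q_{k+1}}.$$

The function in brackets has derivative $g'd\int_0^1\pi_{m-1,k}(p+\tau d)\,d\tau+gd'\,\pi_{m-1,k}(p+d)$. Hence

$$T_{m,\alpha}(g,d)=\mathrm E\,g\Big(\frac{B_{m,p}+\alpha}{n}\Big)+\frac mn\int_0^1\!\!\int_0^1\big\{T_{m-1,\alpha+\theta}(g'd,\tau d)+T_{m-1,\alpha+\theta}(gd',d)\big\}\,d\tau\,d\theta. \tag{II.1}$$

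Taking $g=1$ gives $T_{m,\alpha}(1,d)\le1+\frac12\sup_\theta T_{m-1,\alpha+\theta}(1,d)$. Since $T_{0,\alpha}(1,d)=1$, induction on $m$ gives $T_{m,\alpha}(1,d)\le2$, which proves (a).

For (b), use induction on $j$, with (a) as the case $j=0$. The variable $(B_{m,p}+\alpha)/n$ has mean $p+O(n^{-1})$ and variance at most $n^{-1}$. So the first term of (II.1) differs from $g(p)$ by $O(\|g\|_{C^1}n^{-1/2})$, and by $O(\|g\|_{C^2}n^{-1})$ if $j\ge2$.

The weights $g'd$ and $gd'$ have $C^{j-1}$ norm $O(\varepsilon\|g\|_{C^j})$. Replace $m/n$ by 1, using (a), and apply the case $j-1$. The error is $O(\|g\|_{C^j}(\varepsilon^j+\varepsilon/n))$, and $\varepsilon/n\le\varepsilon^j+n^{-1}$. After integration in $\tau$, the terms of index $l$ combine to

$$\frac1{l!}\Big(\frac{g'd^{l+1}}{l+1}+gd'd^l\Big)^{(l)}(p)=\frac{(gd^{l+1})^{(l+1)}(p)}{(l+1)!}.\qquad\square$$

Next the estimator is localized. From now on $p=F(x)$ and $\omega(t)=\sup_{|v|\le|t|}|f''(x+v)-f''(x)|$.

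- If $p>0$, fix $c>0$ and a smooth function $s:(-\infty,1]\to[c,1]$ with bounded derivatives such that $s(q)=\sqrt q$ on $[p/2,1]$.
- If $p=0$, let $s(q)=\sqrt q$. Here $f$ vanishes to the left of $x$, so $f(x)=f'(x)=f''(x)=0$ and $f(x+v)\le v^2\omega(v)$.

Put

$$f_t(q)=f(x-ts(q)),\qquad d_t(q)=F(x-ts(q))-p.$$

In both cases $d_t'=-ts'f_t$ is continuous on $[0,1]$ and is uniformly $O(|t|)$ for $|t|\le1$. Take $\delta\in(0,1]$ so small that $F(x-\delta)\ge3p/4$ and $|d_t'|\le\frac12$ for $|t|\le\delta$. Define

$$L(z)=K(z)\,\mathrm I(|z|\le\delta/b),\qquad r_i=b\,s(i/n),\qquad \tilde f=\frac1n\sum_{i=1}^nL_{r_i}(x-X_{(i)}).$$

With $T=T_{n-1,1}$, the formula for $f_{(i)}$ and the substitution $y=x-zr_i$ give

$$\mathrm E\tilde f=\int L(z)\,T(f_{bz},d_{bz})\,dz, \tag{II.2}$$

$$\frac1{n^2}\sum_{i=1}^n\mathrm E\big[L_{r_i}(x-X_{(i)})^2\big]=\frac1{nb}\int L(z)^2\,T(f_{bz}/s,d_{bz})\,dz. \tag{II.3}$$

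**Lemma 2.1.2.** *The difference $\hat f_h(x)-\tilde f$ is $o(b^2)$ in mean absolute value, and also in root mean square if $R(K)<\infty$.*

*Proof.* Since $\sum_{i\le n}i^{-1/2}\le2\sqrt n$, replacing $K$ by $L$ in (I.1) changes it by at most $2b^{-1}\sup_{|z|>\delta/b}K(z)$. This is $o(b^2)$ by assumption 5.

Replacing $\sqrt i\,h$ by $r_i$ then affects only the terms with $i<np/2$. These vanish unless $X_{(i)}\in[x-\delta,x+\delta]$, and on that interval Hoeffding's inequality gives $f_{(i)}=O(ne^{-np^2/8})$. Also $\int L_r\le1$, $\int(L_r)^2\le R(K)/r$, and all the bandwidths eventually exceed $1/n$. These terms are therefore exponentially small in the required sense. $\square$

**Theorem 2.1.3.** *Suppose that $K$ satisfies assumptions 1–5, $f$ is twice continuously differentiable, $nh\to\infty$, and $nh^2\to0$. Then (I.2) holds at every $x$. In particular, the bias tends to 0.*

*Proof.* If $p=0$, Lemma 2.1.1(a) gives $T(f_t,d_t)\le2t^2\omega(t)$. By (II.2) and dominated convergence, $\mathrm E\tilde f=o(b^2)$, and (I.2) follows from Lemma 2.1.2.

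Let $p>0$ and $|t|\le\delta$, and let $f,f',f''$ denote values at $x$. By Lemma 2.1.1(a), replacing $f_t$ by

$$g=f-tsf'+\tfrac12t^2s^2f''$$

changes $T(f_t,d_t)$ by at most $t^2\omega(t)$. Since $F\in C^3$, one has $\|d_t\|_{C^3}=O(|t|)$. Taylor's theorem gives the following, with remainders of $C^2$ norm $O(|t|^3)$:

$$d_t\approx-tsf+\tfrac12t^2s^2f',\qquad gd_t\approx-tsf^2+\tfrac32t^2s^2ff',\qquad gd_t^2\approx t^2s^2f^3.$$

Near $p$ one has $s(q)^2=q$, so $(s^2)'=1$ and $(s^2)''=0$ there. Lemma 2.1.1(b) with $j=3$ now yields

$$T(f_t,d_t)=f-t\Big(\sqrt p\,f'+\frac{f^2}{2\sqrt p}\Big)+\frac{t^2}2\big(pf''+3ff'\big)+O\big(t^2\omega(t)+|t|^3+n^{-1}\big).$$

Insert this in (II.2). The remainder contributes $o(b^2)$ by dominated convergence. In the other terms $L$ may be replaced by $K$, because

$$\int_{|z|>\delta/b}|bz|^lK(z)\,dz\le\delta^{l-2}b^2\int_{|z|>\delta/b}z^2K(z)\,dz=o(b^2),\qquad l=0,1,2.$$

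The linear term then vanishes by assumption 3, and Lemma 2.1.2 gives

$$Bias(\hat f_h(x))=\tfrac12\sigma_K^2b^2\big(pf''+3ff'\big)+o(b^2).$$

This is (I.2), since $h^2=o(b^2)$. $\square$

**Theorem 2.1.4.** *Add $R(K)<\infty$ to the assumptions of Theorem 2.1.3. If $F(x)>0$, then*

$$Var(\hat f_h(x))=\frac{R(K)f(x)}{nb\sqrt{F(x)}}+o\Big(\frac1{nb}+b^4\Big), \tag{II.4}$$

*and consequently (I.3) holds. If $F(x)=0$, where the first term of (I.3) is undefined, the variance is $o(\sqrt n\,h)$. In both cases it tends to 0.*

*Proof.* If $p=0$, the Cauchy–Schwarz inequality, (II.3), and Lemma 2.1.1(a) give $\mathrm E\tilde f^2\le2b\int z^2L(z)^2\omega(bz)\,dz$. This is $o(b)$, since $\int z^2K^2<\infty$ by assumption 5 and $R(K)<\infty$. Lemma 2.1.2 finishes this case.

Let $p>0$, and write $\mathrm{sd}$ for standard deviation. For given $n$ and $\delta$, consider the class of all statistics

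$$V=\frac1n\sum_{i=1}^n\varphi_i(X_{(i)}),\qquad\varphi_i(y)=(w_iL)_{r_i}(x-y),\qquad r_i=b\,\bar s(i/n).$$

Here the $w_i$ are measurable functions with $|w_i|\le1$ and $|w_i-w_{i-1}|\le1/n$, and $\bar s$ is a convex combination of translates $s(\cdot-a)$ with $a\ge0$. The class contains $\tilde f$. Every $\bar s$ obeys the same bounds as $s$, as do its derivatives, so for small $\delta$ the condition $|d_t'|\le\frac12$ holds for every $\bar s$.

Below, $C$ denotes constants independent of $n$, $\delta$, and $V$. By (II.3) for $\bar s$ and Lemma 2.1.1(a),

$$D(V):=\frac1{n^2}\sum_{i=1}^n\mathrm E\big[\varphi_i(X_{(i)})^2\big]\le\frac C{nb}. \tag{II.5}$$

Since $\mathrm EV^2\le nD(V)$, the supremum $\rho$ of $\mathrm{sd}(V)$ over the class is finite.

Let $\lambda=f/F$, so that $|\lambda|,|\lambda'|\le C$ on $[x-\delta,x+\delta]$, and set

$$\Gamma_i=i\int_{X_{(i)}}^{X_{(i+1)}}\varphi_i(y)\lambda(y)\,dy,\qquad M=\frac1n\sum_{i=1}^n\big(\varphi_i(X_{(i)})-\Gamma_i\big).$$

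For $|z|\le\delta/b$, put $y_i=x-zr_i$, $a_i=i\,w_i(z)\lambda(y_i)$, and $a_0=0$. Then $|a_i|\le Cn$, $|a_i-a_{i-1}|\le C$, and

$$\Gamma_i=\int L(z)\,a_i\big\{\mathrm I(X_{(i)}\le y_i)-\mathrm I(X_{(i+1)}\le y_i)\big\}\,dz.$$

Summation by parts gives $V=M+V_1+V_2$, where

$$V_1=\frac1n\sum_{i=1}^n\int L(z)\,(a_i-a_{i-1})\,\mathrm I(X_{(i)}\le y_i)\,dz,$$

$$V_2=\frac1n\sum_{i=1}^n\int L(z)\,a_{i-1}\big\{\mathrm I(X_{(i)}\le y_i)-\mathrm I(X_{(i)}\le y_{i-1})\big\}\,dz.$$

*The term $M$ has orthogonal summands.* Condition on $X_{(i+1)},\dots,X_{(n)}$, and let $H$ be the conditional distribution function of $X_{(i)}$. Then $dH/H=i\lambda\,dy$ below $X_{(i+1)}$, so $\Gamma_i=\int_{X_{(i)}}^\infty\varphi_i\,dH/H$. By Fubini's theorem, conditionally,

$$\mathrm E\,\Gamma_i=\int\varphi_i\,dH,\qquad\mathrm E\,\Gamma_i^2=2\iint_{u<v}\varphi_i(u)\varphi_i(v)\,\frac{dH(u)\,dH(v)}{H(v)}=2\,\mathrm E\big[\varphi_i(X_{(i)})\Gamma_i\big].$$

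Thus $\varphi_i(X_{(i)})-\Gamma_i$ has conditional mean 0 and the same second moment as $\varphi_i(X_{(i)})$. The summands of larger index are fixed by the conditioning. Hence $Var(M)=D(V)$.

*The term $V_1$ is negligible.* The event $X_{(i)}\le y_i$ says that a Binomial$(n,F(y_i))$ count is at least $i$. By Hoeffding's inequality its indicator has variance at most $e^{-2e_i^2/n}$, where $e_i=i-nF(y_i)$. Since $|d_t'|\le\frac12$, the $e_i$ increase in steps of at least $\frac12$, so $\sum_ie^{-e_i^2/n}\le C\sqrt n$. Minkowski's inequality gives $\mathrm{sd}(V_1)\le Cn^{-1/2}$.

*The term $V_2$ is a small multiple of an average over the class.* With $v=x-X_{(i)}$, its $i^{th}$ integral is $\int_{v/r_{i-1}}^{v/r_i}La_{i-1}\,dz$. Substitute $z=v/r_i^\theta$, where $r_i^\theta=\theta r_i+(1-\theta)r_{i-1}$. This gives

$$V_2=\int_0^1\frac1n\sum_{i=1}^n(\tilde w_iL)_{r_i^\theta}(x-X_{(i)})\,d\theta,\qquad\tilde w_i(z)=z\,(r_{i-1}-r_i)\,a_{i-1}.$$

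The bandwidths $r_i^\theta$ come from $\theta\bar s+(1-\theta)\bar s(\cdot-1/n)$, so they are allowed in the class. The first and second differences of $r_i$ are at most $Cb/n$ and $Cb/n^2$ in absolute value, and $|z|\le\delta/b$. Hence $|\tilde w_i|\le C\delta$ and $|\tilde w_i-\tilde w_{i-1}|\le C\delta/n$. It follows that $\mathrm{sd}(V_2)\le C\delta\rho$.

Together, the three statements give

$$\big|\mathrm{sd}(V)-\sqrt{D(V)}\big|\le Cn^{-1/2}+C\delta\rho. \tag{II.6}$$

Choose $\delta$ with $C\delta\le\frac12$ and take the supremum over $V$. By (II.5), $\rho\le C(nb)^{-1/2}$.

For $V=\tilde f$, apply Lemma 2.1.1(b) with $j=1$ in (II.3). Dominated convergence gives $nb\,D(\tilde f)\to A:=R(K)f(x)/\sqrt p$. By (II.6) and Lemma 2.1.2,

$$\limsup_{n\to\infty}\frac{\big|\mathrm{sd}(\hat f_h(x))-\sqrt{A/(nb)}\big|}{(nb)^{-1/2}+b^2}\le C\delta.$$

The left side does not depend on $\delta$, so it is 0. Squaring gives (II.4).

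Finally, $\mathrm E\sqrt{B_{n,p}/n}\to\sqrt p$ by the law of large numbers, so the first term of (I.3) is $(A+o(1))/(nb)$. Since $(nb)^{-1}+b^4=o(b)$, (I.3) follows. $\square$

In (I.3) the remainder is large enough to absorb the displayed term. The smaller remainder in (II.4) gives a mean squared error expansion of the usual form.

**Corollary 2.1.1.** *Under the assumptions of Theorem 2.1.4, if $F(x)>0$, then*

$$MSE(\hat f_h(x))=\frac{R(K)f(x)}{n^{3/2}h\sqrt{F(x)}}+\frac{\sigma_K^4n^2h^4}{4}\big[(fF)''(x)\big]^2+o\big(n^{-3/2}h^{-1}+n^2h^4\big).$$

*Proof.* Add the squared bias to (II.4), noting that $(fF)''=f''F+3ff'$. $\square$

## 2.2 The Tail Assumption

This section explains why assumption 5 was added. It is not used in the proofs above.

**Theorem 2.2.1.** *(a) Let $K$ satisfy assumptions 1–4. Suppose that (I.2) holds at $x=0$ for every smooth compactly supported density and every sequence $h$ with $nh\to\infty$ and $nh^2\to0$. Then $|u|^3K(u)\to0$ as $u\to-\infty$ outside a null set. In particular, if $K$ is symmetric, it satisfies assumption 5 after a change on a null set.*

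*(b) For any such sequence $h$, there are a continuous symmetric kernel satisfying assumptions 1–4 and $R(K)<\infty$, and a smooth density with finite variance, for which $Var(\hat f_h(0))\to\infty$.*

*Proof.* (a) Take $f$ with $F(y)=y^2/9$ on $[1,2]$. In Theorem 2.1.3, assumption 5 served only to discard the nonnegative part $W$ of $\hat f_h(0)$ formed with $K-L$. So (I.2) forces $\mathrm EW=o(b^2)$.

Let $u<0$ be a Lebesgue point of $K$. Hold $b=3/|u|$ fixed, so that $|u|>\delta/b$, and let $n\to\infty$. For $n/6\le i\le n/3$, with probability tending to 1 uniformly in $i$, one has $X_{(i)}\in[1,2]$ and hence

$$Z_i:=-\frac{X_{(i)}}{\sqrt i\,h}=u\sqrt{nF(X_{(i)})/i}.$$

Uniformly in these $i$, the beta variable $F(X_{(i)})$ is $i/n+O_P(n^{-1/2})$ and has density $O(\sqrt n)$. The Lebesgue point property therefore gives $(K-L)(Z_i)\to K(u)$ in probability, uniformly in $i$. Since $\sqrt i\,h\le b$,

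$$\liminf_{n\to\infty}\mathrm EW\ge\frac{K(u)}{6b}=\frac{|u|^3K(u)}{162}\,b^2.$$

If the conclusion fails, there are Lebesgue points $u_k\to-\infty$ with $|u_k|^3K(u_k)\ge\gamma>0$. Use $b=3/|u_k|$ for $n_k\le n<n_{k+1}$. If $n_k$ grows fast enough, then $nb^2\to\infty$ and $\mathrm EW\ge\gamma b^2/200$, a contradiction.

(b) To $\frac23$ times the standard normal density, add triangular spikes of height $2^k$ and base $8^{-k}$ centered at $\pm k$, for $k\ge1$. This kernel has the stated properties. Write $b_n$ for $b$, and ignore the finitely many $n$ with $b_n>1$. Let $C_n$ bound $\hat f_h(0)$ over samples contained in $[-1,1]$.

Choose increasing integers $k_n$ with $b_nk_n\ge n+2$. Choose intervals $J_n$ of length at most 1 about $b_nk_n$ on which $K(-y/b_n)\ge2^{k_n-1}$. Let $f$ be a sum of smooth bumps, with mass $2^{-k_n}$ on $J_n$ and the remaining mass, at least $\frac12$, on $[-1,1]$. Then $f$ is smooth and has finite variance.

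With probability at least $2^{-n}$, the sample lies in $[-1,1]$ and $\hat f_h(0)\le C_n$. With probability at least $2^{-n-k_n}$, the largest observation lies in $J_n$ and $\hat f_h(0)\ge2^{k_n-1}/n$. If $k_n$ is taken large enough, it follows that

$$Var(\hat f_h(0))\ge2^{-2n-k_n}\big(2^{k_n-1}/n-C_n\big)^2\ge n,$$

where an infinite second moment counts as infinite variance. $\square$

# CHAPTER III

# RANK WEIGHTED KERNEL REGRESSION

The results of Chapter II also give consistency of the rank weighted Nadaraya–Watson estimator of Kaukis (2016) for a bounded regression function. Let $Y_i=\mu(X_i)+\xi_i$, where the $\xi_i$ are i.i.d., independent of the $X_i$, with mean 0 and variance $\sigma_\xi^2<\infty$. Let $Y_{[i]}$ be the response paired with $X_{(i)}$. With $0/0=0$, put

$$k_i=\frac1nK_{\sqrt i\,h}(X_{(i)}-x),\qquad W_i=\frac{k_i}{\sum_jk_j},\qquad\hat\mu(x)=\sum_{i=1}^nW_iY_{[i]}.$$

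## 3.1 Statistical Properties

**Corollary 3.1.1.** *Under the assumptions of Theorem 2.1.4, suppose that $f(x)>0$ and that $\mu$ is bounded and is continuous at $x$. Then the bias and variance of $\hat\mu(x)$ tend to 0.*

*Proof.* Apply Chapter II to the kernel $K(-u)$. By Corollary 2.1.1, $\sum k_i\to f(x)>0$ in probability. By the first step of Lemma 2.1.2, the observations outside any fixed neighborhood of $x$ contribute $o(b^2)$ to this sum. The proof of that lemma and (II.5) also give $\sum k_i^2\to0$ in probability. Hence the conditional mean squared error given the $X_i$,

$$\Big(\sum_iW_i\mu(X_{(i)})-\mu(x)\Big)^2+\sigma_\xi^2\sum_iW_i^2,$$

tends to 0 in probability. It is bounded, so its expectation tends to 0. $\square$

# CHAPTER IV

# CONCLUSIONS AND FUTURE WORK

## 4.1 Conclusions

The bias expansion comes from three uses of the recursion (II.1), and the variance expansion comes from solving the inequality (II.6). The argument covers the whole range $nh\to\infty$, $nh^2\to0$, and the kernel may be asymmetric, discontinuous, or unbounded. The only hypothesis beyond those stated or implicit in the original formulas is assumption 5, and Theorem 2.2.1 shows that neither formula survives its removal.

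## 4.2 Future Work

For asymmetric kernels, only the left tail half of assumption 5 has been shown to be necessary, and the right tail half may allow some weakening. All results here are pointwise. The integrated error formula of Kaukis (2016) would require control of the remainders over all $x$ and is not claimed. Regression with an unbounded $\mu$ is also not treated.
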